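# Projections of the Feasible Sets of Constrained $L_p$-$L_q$ Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which convex bodies of dimension at least two are coordinate projections of a set $\{x:\|Ax-b\|_q\le\sigma\}$, the feasible set of a standard sparse optimization problem. Only polytopes occur for $q\in\{1,\infty\}$, and only ellipsoids for $q=2$. For the other exponents, we show that the answer depends on the arithmetic of $q$. The Euclidean ball occurs if and only if $q$ is rational, and no semialgebraic body occurs when $q$ is irrational. In contrast, *every* semialgebraic body with smooth, positively curved boundary occurs for all large half-integers $q$. This strengthens the representation theorems of Helton–Nie and Scheiderer, since a single norm inequality replaces a system of conic constraints. For large even integers $q$, such a body occurs if and only if the real algebraic hypersurface through its boundary has no further sheet. Corresponding results hold near the ball for each fixed rational $q\ne2$.

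## 1. Introduction

In this paper, we study the constraint of the $L_p$-$L_q$ problem
$$\min_{x\in\mathbb R^n}\ \|x\|_p^p\quad\text{s.t.}\quad\|Ax-b\|_q\le\sigma,\tag{1.1}$$
where $0\le p\le1\le q\le\infty$. Following Yang, Chen and Xiang [13], we denote its feasible set by $\mathrm{FEA}(A,b,\sigma,q)$ and its solution set by $\mathrm{SOL}(A,b,\sigma,p,q)$. Their analysis divides according to $q$. For $q\in\{1,\infty\}$ it rests on the feasible set being a polyhedron, while the exponents $1<q<\infty$ are grouped with $q=2$ because the constraint is differentiable.

We ask how far the exponent restricts the shape of the feasible set once auxiliary variables are allowed. For instance, can an $L_2$ constraint be rewritten exactly as one $L_q$ constraint? Call a convex body $K\subset\mathbb R^d$, $d\ge2$, a **$q$-shadow** if, for some $A,b,\sigma$ of finite size,
$$K=\{x\in\mathbb R^d:\ (x,z)\in\mathrm{FEA}(A,b,\sigma,q)\text{ for some }z\}.\tag{1.2}$$
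A $q$-shadow is a polytope when $q\in\{1,\infty\}$ and an ellipsoid when $q=2$. From now on, $1<q<\infty$.

Two lines of earlier work are close to this question. The first treats sections and projections of $\ell_q$ balls separately. A Euclidean disc is a central section of a finite-dimensional $\ell_q$ ball precisely when $q$ is an even integer [5, 9]. Noncentral sections give every integer $q\ge2$, by averaging $(2+\langle\xi,x\rangle)^q$ over a spherical design, but this does not reach an exponent such as $5/2$. Linear images of $\ell_q$ balls are generalized zonotopes; see [8]. The second line concerns conic lifts. Helton and Nie [7] proved that a semialgebraic convex body with nonsingular, positively curved boundary is a projection of a spectrahedron. Scheiderer [11, Theorem 1.2] proved that finitely many second-order cone constraints suffice, and that the boundary need only be Nash-smooth.

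We work with Scheiderer's class of bodies. A **Nash ovaloid** is a semialgebraic convex body $K$ whose boundary is $C^\infty$, hence analytic, and has positive curvature. We call $K$ **one-sheeted** if $\dim(X\setminus\partial K)<d-1$, where $X$ is the real Zariski closure of $\partial K$. This holds, for example, when $\partial K$ is the whole real zero set of a polynomial. Put $\bar q:=\max\{q,q/(q-1)\}$. Numerators and denominators always refer to lowest terms. We prove the following results.

- **(i)** The Euclidean ball is a $q$-shadow if and only if $q$ is rational. For irrational $q$, no semialgebraic convex body is a $q$-shadow.
- **(ii)** A Nash ovaloid $K$ is a $q$-shadow for every rational $q$ with $\bar q$ sufficiently large, provided that $K$ is one-sheeted or $\bar q$ has even denominator.
- **(iii)** For each fixed rational $q\ne2$, the same conclusion holds for all $K$ in a $C^N$ neighborhood of the ball. The neighborhood does not depend on the algebraic degree of $K$.
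- **(iv)** If $q$ has even numerator, every Nash ovaloid that is a $q$-shadow is one-sheeted.

An $L_q$ constraint with rational $q$ is second-order cone representable [3]. Hence (ii) implies the theorems quoted from [7, 11], which our proof does not use.

Several ideas are borrowed. Constructing a lift by factoring a slack function is due to Yannakakis [14] and Gouveia, Parrilo and Thomas [6]. Scheiderer [11] treats the slack function as an element of the square of the ideal of the diagonal, as we do. The irrational case adapts the differential method of Ax [2]. The main new ingredient is a positivity theorem for the nonsymmetric kernels $v(t)^ev(s)^k$ with $e\ne k$.

Section 2 proves the negative results and gives a criterion for being a shadow. Section 3 contains the positivity theorem, and Section 4 derives the representations and applies them to (1.1). Section 5 records what remains open.

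**Notation and Preliminaries.** We write $B_q^m$ for the unit ball of $\|\cdot\|_q$ in $\mathbb R^m$ and $\mathbb S^{n-1}$ for the Euclidean unit sphere. If $K$ has smooth, positively curved boundary, $h_K$ is its support function, $x_K(t)$ is the boundary point with outer unit normal $t$, and
$$S_K(t,s):=h_K(t)-\langle t,x_K(s)\rangle,\qquad t,s\in\mathbb S^{d-1}.$$
A *smooth algebraic set* is a submanifold $\{F_1=\dots=F_L=0\}\subset\mathbb R^n$, with polynomial $F_l$, whose normal spaces are spanned by the $\nabla F_l$.

A *kernel* on $Z$ is a function on $Z\times Z$. We set $(f\otimes g)(t,s):=f(t)g(s)$ and $U(t,s):=\|t-s\|_2^2$. Closures of sets of kernels are taken in $C^\infty$. For a compact submanifold $Z\subset\mathbb R^n$, let $\mathcal I(Z)$ be the space of smooth kernels that vanish, with their first derivatives, on the diagonal. Thus $S_K\in\mathcal I(\mathbb S^{d-1})$. Extending $\kappa\in\mathcal I(Z)$ by a tubular retraction and a cutoff, and applying Taylor's formula, gives
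$$\kappa=\sum_{i,j}c_{ij}(t,s)(t_i-s_i)(t_j-s_j),\qquad \|c_{ij}\|_{C^N(\mathbb R^{2n})}\le C_{N,Z}\|\kappa\|_{C^{N+2}},\tag{1.3}$$
with smooth $c_{ij}$. We use three published results.

- **(F1)** [2, Lemma 4]. Let $f_1,\dots,f_l$ be nonzero elements of a field $\mathbb K\supset\mathbb C$. The space of $c\in\mathbb C^l$ such that $\sum c_i\,\partial f_i/f_i=0$ for all $\mathbb C$-linear derivations $\partial$ of $\mathbb K$ is spanned by rational vectors.
- **(F2)** [12]. A polynomial that is positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials.
- **(F3)** [10, Chapter VI]. For real polynomials $g_i$, every smooth solution $(a_i)$ of $\sum a_ig_i=0$ on $\mathbb R^n$ is a finite combination of polynomial solutions with smooth coefficients. This is Malgrange's flatness theorem together with a partition of unity.

## 2. Properties of $q$-shadows

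We begin with a geometric form of (1.2). Put $J(r):=(|r_j|^{q-1}\operatorname{sgn}r_j)_j$.

**Lemma 2.1.** *A convex body $K$ is a $q$-shadow if and only if $K=\pi(\mathcal A\cap B_q^m)$ for an affine subspace $\mathcal A\subset\mathbb R^m$ and an affine map $\pi:\mathcal A\to\mathbb R^d$. In this case, the feasible set in (1.2) can be chosen bounded. Moreover, if $W$ is the kernel of the linear part of $\pi$, then $\pi$ maps*
$$\Gamma:=\{r\in\mathcal A:\ \|r\|_q=1,\ J(r)\perp W\}$$
*bijectively onto $\partial K$.*

**Proof.** In (1.2), the boundedness of $K$ forces $\sigma>0$ and forces $\ker A$ to project to zero. Hence $x$ is an affine function of the normalized residual. Conversely, $\pi$ is onto, so its components extend to affine coordinates $(x,z)$ on $\mathcal A$. This gives (1.2) with a bounded feasible set.

The function $g(x):=\min\{\|r\|_q:r\in\mathcal A,\ \pi r=x\}$ is finite and convex, and $K=\{g\le1\}$. Strict convexity of $B_q^m$ gives $g<1$ somewhere, so $\partial K=\{g=1\}$. The minimizer defining $g(x)$ is unique and is characterized by $J(r)\perp W$. $\square$

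**Theorem 2.1.** *Let $K\subset\mathbb R^d$ be a $q$-shadow.*

*(i) If $q$ is irrational, then $K$ is not semialgebraic. If also $d=2$, then $\partial K$ contains no arc of an algebraic curve.*

*(ii) If $q$ is rational with even numerator and $K$ is a Nash ovaloid, then $K$ is one-sheeted.*

**Proof.** *Statement (i).* By projecting to a plane, it suffices to prove the second assertion. Suppose that $x(\theta)$ is a regular analytic arc of $\partial K$ on which a polynomial $F$ vanishes. We may assume $\nabla F\ne0$ there.

The lift $r(\theta)\in\Gamma$ is continuous, since $\Gamma$ is compact. On a subinterval its sign pattern is constant. There it solves a nondegenerate analytic minimization problem in its nonzero coordinates, so it is analytic. We omit the zero coordinates and change signs so that all $r_j>0$. Put $R_j:=r_j^q$.

Let $\mathbb K$ be the field of complex-valued meromorphic functions on this interval, and let $\partial_0:=d/d\theta$. Let $T$ be the $\mathbb K$-space of vectors
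$$(u,w)=\big((\partial r_j/r_j)_j,\ (\partial R_j/R_j)_j\big),$$
where $\partial$ ranges over the $\mathbb C$-linear derivations of $\mathbb K$.

Since $\sum R_j=1$, we have $\sum R_jw_j=0$. Since $F(x)=0$, we have $\partial x=a\,\partial_0x$ for some $a\in\mathbb K$, and so $\partial r-a\,\partial_0r\in W\otimes\mathbb K$. The vector $J(r)$ is orthogonal to $W$ and to $\partial_0r$. Thus $\sum R_ju_j=\langle J(r),\partial r\rangle=0$. With $\varphi(u,w):=w-qu$, we obtain
$$\sum_jR_j\,\varphi(u,w)_j=0\qquad\text{for all }(u,w)\in T.\tag{2.1}$$

The identity $\partial_0(\partial f/f)=[\partial_0,\partial]f/f+\partial(\partial_0f/f)$, together with $\partial_0R_j/R_j=q\,\partial_0r_j/r_j$, shows that $\varphi(T)$ is stable under $\partial_0$. Its reduced echelon basis is therefore constant. Hence $\varphi(T)=H\otimes\mathbb K$ for a complex space $H$ of constant vectors.

Let $G$ be the smallest complex subspace defined over $\mathbb Q$ such that $T\subset G\otimes\mathbb K$. By (F1), every constant linear form vanishing on $T$ vanishes on $G$. Hence $H=\varphi(G)$. In particular, $H$ is closed under complex conjugation.

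The derivation $\partial_0$ gives a nonzero element of $T\cap\ker\varphi$, so $\dim_{\mathbb K}T>\dim H$. Choose an automorphism of $\mathbb C$ that sends $q$ to some $\tilde q\ne q$. Since $G$ is defined over $\mathbb Q$, the map $(u,w)\mapsto w-\tilde qu$ also has rank $\dim H$ on $G$. Thus some derivation $\partial$ has $w=\tilde qu\ne0$, and then
$$u=\varphi(u,w)/(\tilde q-q)\in H\otimes\mathbb K.$$
For $c\in H$, (2.1) gives $\sum c_jR_j=0$. Applying $\partial$ gives $\sum c_jR_ju_j=0$. Choose $\theta_0$ at which $u$ is finite and nonzero, and take $c=\overline{u(\theta_0)}$. Then $\sum R_j(\theta_0)|u_j(\theta_0)|^2=0$, a contradiction.

*Statement (ii).* Here $q=1+e/k$ with $e$ and $k$ odd. The substitution $r_j=v_j^k$ is a bijection of $\mathbb R^m$. It turns the conditions defining $\Gamma$ into polynomial equations, since $J(r)_j=v_j^e$ and $|r_j|^q=v_j^{e+k}$.

The resulting semialgebraic lift $x\mapsto v(x)$ is analytic on some connected open semialgebraic set $O\subset\partial K$. Let $Y$ and $X_{\mathbb C}$ be the complex Zariski closures of $v(O)$ and $\partial K$. Both are irreducible, defined over $\mathbb R$, and of dimension $d-1$. The map $v\mapsto\pi(v_1^k,\dots,v_m^k)$ from $Y$ to $X_{\mathbb C}$ is dominant. By Lemma 2.1, it sends the real points of $Y$ injectively into $\partial K$.

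Outside a proper subvariety $X'\subset X_{\mathbb C}$, all fibers have the same finite cardinality. Over a point of $O\setminus X'$, exactly one point of the fiber is real and the others occur in conjugate pairs, so this cardinality is odd. Consequently every real point of $X_{\mathbb C}\setminus X'$ has a real preimage, and therefore lies in $\partial K$. $\square$

The next criterion is a version of the slack factorization principle of [6, 14].

**Lemma 2.2.** *Let $K$ be a Nash ovaloid. Suppose that there are positive functions $\mu,r_1,\dots,r_m$ on $\mathbb S^{d-1}$ and a constant $c$ with*
$$\mu(t)S_K(t,s)=c-\sum_{j=1}^mr_j(t)^{q-1}r_j(s).\tag{2.2}$$
*Then $K$ is a $q$-shadow.*

**Proof.** Taking $s=t$ gives $\|r(t)\|_q^q=c$, and we rescale so that $c=1$. Let $\mathcal A$ be the affine hull of the points $r(s)$. By (2.2), every affine dependence among these points also holds among the points $x_K(s)$. Hence there is an affine map $\pi$ with $\pi r(s)=x_K(s)$.

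For $y\in\mathcal A\cap B_q^m$, Hölder's inequality gives
$$\mu(t)\big(h_K(t)-\langle t,\pi y\rangle\big)=1-\langle J(r(t)),y\rangle\ge0.$$
Thus the convex set $\pi(\mathcal A\cap B_q^m)$ lies in $K$ and contains $\partial K$. $\square$

**Remark 2.1 (No single exponent gives all ovaloids).** Let
$$D_q(a,b):=(q-1)|a|^q+|b|^q-qJ(a)b.$$
Homogeneity and a Taylor expansion at $a=b$ give $D_q(a,b)\le C_qD_q(b,a)$. If $K$ is a $q$-shadow and $r(t)\in\Gamma$ lies over $x_K(t)$, then $\sum_jD_q(r_j(t),r_j(s))=\mu(t)S_K(t,s)$ for some $\mu>0$. Hence
$$S_K(t_1,t_2)S_K(t_2,t_3)S_K(t_3,t_1)\le C_q^3\,S_K(t_2,t_1)S_K(t_3,t_2)S_K(t_1,t_3).$$
This fails for ovaloids sufficiently close to a triangle. Take $t_i$ inside the normal cone at vertex $i$, close to the normal of the edge leading to vertex $i-1$.

## 3. A positivity theorem for kernels

Throughout this section, $q=1+e/k$, where $e\ne k$ are coprime positive integers. Define
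$$[v]:=v^e\otimes v^k,\qquad \mathsf Ef:=\frac{ef(t)+kf(s)}{e+k},\qquad\delta f:=f(t)-f(s).$$
For $r=v^k$ with $v>0$, the kernel $[v]$ is a summand of (2.2).

For a compact smooth algebraic set $Z\subset\mathbb R^n$, let $\mathcal J(Z)$ consist of the restrictions to $Z\times Z$ of the kernels
$$\mathsf Ef+\sum_{i,j}c_{ij}(t,s)(t_i-s_i)(t_j-s_j)$$
with polynomial $f$ and $c_{ij}$. By (1.3), its closure is $\mathsf E(C^\infty(Z))+\mathcal I(Z)$. We also define the convex cone
$$\mathcal C(Z):=\Big\{c-\sum_{j=1}^m[v_j]:\ c\in\mathbb R,\ m\ge0,\ v_j\text{ polynomials positive on }Z\Big\}.$$
Two supporting lemmas use the assumption $e\ne k$. They are proved in Appendices A and B.

**Lemma 3.1.** *The kernels $[v]$, with $v$ a polynomial, span $\mathcal J(Z)$.*

**Lemma 3.2.** *Let $\ell\ge2\min\{e,k\}$ and $2\le j\le\ell\min\{e,k\}$. As $P$ ranges over the real polynomials with $P(0)=1$ and $\deg P\le\ell$, the product of the coefficients of $z^j$ in $P(z)^e$ and $P(z)^k$ takes both signs.*

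**Proposition 3.1.** *Let $n\ge2$. For each $\kappa\in\mathcal J(\mathbb S^{n-1})$, there is $c>0$ with $cU\pm\kappa\in\mathcal C(\mathbb S^{n-1})$. In particular, $U\in\mathcal C(\mathbb S^{n-1})$.*

**Proof.** Let $\mathcal J_\ell$ be the span of the $[v]$ with $\deg v\le\ell$. Let $\mathcal C_\ell$ be the cone obtained by imposing this degree bound in the definition of $\mathcal C$. By Lemma 3.1, we can choose $\ell\ge2\min\{e,k\}$ with $U,\kappa\in\mathcal J_\ell$. It suffices to show that $U$ is an interior point of $\mathcal C_\ell$ in $\mathcal J_\ell$.

Otherwise, separation gives a nonzero linear functional $\Lambda$ on $\mathcal J_\ell$ with
$$\Lambda(1)=0,\qquad\Lambda(U)\ge0,\qquad\Lambda[v]\ge0\quad\text{whenever }v>0,\ \deg v\le\ell.\tag{3.1}$$
The positive $v$ form an open set, so their kernels span $\mathcal J_\ell$, and $\Lambda[v]>0$ for one of them. Averaging over $O(n)$ therefore preserves both (3.1) and $\Lambda\ne0$.

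Extend the averaged functional to an invariant bilinear form on polynomials of degrees at most $e\ell$ and $k\ell$. Let $\pi_j$ be the projection onto spherical harmonics of degree $j$. Schur's lemma gives
$$\Lambda(f\otimes g)=\sum_{j\le\ell\min\{e,k\}}\lambda_j\langle\pi_jf,\pi_jg\rangle_{L^2}.$$
Since $U=2-2\langle t,s\rangle$, we have $\lambda_0=0$ and $\lambda_1\le0$.

Let $j$ be the least index with $\lambda_j\ne0$. Take $v(t)=P(\varepsilon t_1)$ with $P(0)=1$, which is positive for small $\varepsilon$. If $a_j,b_j$ are the coefficients of $z^j$ in $P^e,P^k$, then
$$\Lambda[v]=\lambda_ja_jb_j\|\pi_j(t_1^j)\|_{L^2}^2\,\varepsilon^{2j}+O(\varepsilon^{2j+1}),\qquad\pi_j(t_1^j)\ne0.$$
For $j=1$, the choice $P=1+z$ makes this negative. For $j\ge2$, Lemma 3.2 supplies such a choice. Both cases contradict (3.1). $\square$

The constant in Proposition 3.1 could a priori grow arbitrarily fast with the degree of $\kappa$. We now show that finitely many derivatives control it.

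**Theorem 3.1.** *Let $Z\subset\mathbb S^{n-1}$ be a smooth algebraic set. There are $N$ and $\eta>0$, depending only on $q$ and $Z$, such that*
$$U+\kappa\in\mathcal C(Z)\qquad\text{for all }\kappa\in\mathcal J(Z)\text{ with }\|\kappa\|_{C^N(Z\times Z)}<\eta.$$

**Proof.** By Proposition 3.1,
$$\|\kappa\|_U:=\inf\{c>0:\ cU\pm\kappa\in\mathcal C(\mathbb S^{n-1})\}$$
is a finite seminorm on $\mathcal J(\mathbb S^{n-1})$. For a polynomial $f$, we have
$$\omega\big(1-[1\mp f/\omega]\big)\longrightarrow\pm(e+k)\mathsf Ef\qquad(\omega\to\infty)\tag{3.2}$$
inside a finite-dimensional space, and the left side eventually lies in $\mathcal C$. Hence $\|\mathsf Ef\|_U=0$.

*Step 1: substitution.* Let $\Phi_1,\dots,\Phi_l$ be polynomial self-maps of $\mathbb S^{n-1}$. Then $\Phi:=l^{-1/2}(\Phi_1,\dots,\Phi_l)$ maps into $\mathbb S^{ln-1}$, and pullback by $\Phi$ preserves the cones $\mathcal C$. Therefore
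$$\|\Phi^*\kappa\|_U\le\|\kappa\|_U\max_i\|\Phi_i^*U\|_U\qquad\text{for }\kappa\in\mathcal J(\mathbb S^{ln-1}).\tag{3.3}$$

*Step 2: multiplication of angles.* Fix $\xi\in\mathbb S^{n-1}$. For an integer $a\ge0$, let $\Psi_a^\xi$ send $\xi\cos\theta+\zeta\sin\theta$ to $\xi\cos a\theta+\zeta\sin a\theta$, where $\zeta\perp\xi$ is a unit vector. Then $\Psi_0=\xi$, $\Psi_1=\mathrm{id}$ and
$$\Psi_{2a-b}=2\langle\Psi_a,\Psi_b\rangle\Psi_a-\Psi_b,\qquad b\in\{0,1\}.$$
Thus all these maps are polynomial. Moreover, $\Psi_{2a-b}^*U$ is the pullback of one fixed kernel in $\mathcal J(\mathbb S^{2n-1})$ by $2^{-1/2}(\Psi_a,\Psi_b)$. By (3.3),
$$\|\Psi_a^*U\|_U\le C\max\{1,\|\Psi_{\lceil a/2\rceil}^*U\|_U\},\qquad a\ge2.$$
Hence $\|\Psi_a^*U\|_U$ grows at most polynomially in $a$, uniformly in $\xi$.

The Chebyshev polynomials satisfy $T_a(\langle\xi,t\rangle)=\langle\xi,\Psi_a^\xi(t)\rangle$. Apply (3.3) to $(\Psi_a^\xi,\Psi_b^{\xi'},\mathrm{id})$ and finitely many fixed monomial multiples of $(t_i-s_i)(t_j-s_j)$. For some $\beta$, this gives
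$$\big\|T_a(\langle\xi,t\rangle)\,T_b(\langle\xi',s\rangle)\,(t_i-s_i)(t_j-s_j)\big\|_U\le C(1+a+b)^\beta.\tag{3.4}$$

*Step 3: arbitrary coefficients.* The reproducing kernel of the degree-$a$ harmonics is a polynomial of degree $a$ in $\langle\xi,t\rangle$, bounded by $C(1+a)^{n-2}$. Its Chebyshev coefficients obey a bound of the same form.

Decompose a polynomial kernel $c$ into its components $c^{ab}$ of harmonic degrees $a$ in $t$ and $b$ in $s$. The reproducing formula and (3.4) give, for some $\beta'$,
$$\|c\,(t_i-s_i)(t_j-s_j)\|_U\le C\sum_{a,b}(1+a+b)^{\beta'}\|c^{ab}\|_{L^2}\le C'\|c\|_{C^{N_0}}.\tag{3.5}$$
The last inequality holds for a sufficiently large even $N_0$, by applying powers of the Laplacian.

*Step 4: restriction to $Z$.* Let $\kappa\in\mathcal J(Z)$ have polynomial data $f,c_{ij}$. On $Z$ we have $f(t)=\kappa(t,t)$. By (1.3), $\kappa-\mathsf Ef$ also has smooth coefficients $\tilde c_{ij}$ with $\|\tilde c_{ij}\|_{C^{N_0}}\le C\|\kappa\|_{C^{N_0+2}}$. The two expressions agree on $Z\times Z$, so
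$$\sum_{i,j}(\tilde c_{ij}-c_{ij})(t_i-s_i)(t_j-s_j)+\sum_l\big(a_lF_l(t)+b_lF_l(s)\big)=0$$
for smooth $a_l,b_l$, where the $F_l$ define $Z$.

By (F3) and polynomial approximation, this solution is a limit of polynomial solutions, in $C^\infty$ on compact sets. Hence $\kappa-\mathsf Ef$ has *polynomial* coefficients arbitrarily close to $\tilde c_{ij}$. By (3.5), if $\|\kappa\|_{C^{N_0+2}}$ is small enough, then $\kappa$ extends to a kernel $\kappa'\in\mathcal J(\mathbb S^{n-1})$ with $\|\kappa'\|_U<1$. Restricting $U+\kappa'\in\mathcal C(\mathbb S^{n-1})$ to $Z$ finishes the proof. $\square$

## 4. Exact representations

We first solve (2.2) approximately and then remove the error using Theorem 3.1. For a compact manifold $M$ and any $q\in(1,\infty)$, let $\mathcal B_q(M)\subset\mathcal I(M)$ be the closed convex cone generated by the kernels $D_q(r(t),r(s))$ with smooth $r>0$. We abbreviate $\mathcal B_q:=\mathcal B_q(\mathbb S^{d-1})$. When $q=1+e/k$,
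$$D_q\big(v(t)^k,v(s)^k\big)=q\big(\mathsf E(v^{e+k})-[v]\big).\tag{4.1}$$

**Lemma 4.1.** *The cones $\mathcal B_q$ have the following properties.*

*(i) For rational $q\ne2$, there are $N$ and $\eta>0$ such that $U+\kappa\in\mathcal B_q$ whenever $\kappa\in\mathcal I(\mathbb S^{d-1})$ and $\|\kappa\|_{C^N}<\eta$.*

*(ii) Interchanging $t$ and $s$ maps $\mathcal B_q$ onto $\mathcal B_{q/(q-1)}$. For $q>2$, the cones increase with $q$.*

*(iii) If $K$ has smooth, positively curved boundary, then $S_K$ and its transpose lie in the closure $\mathcal B_\infty$ of $\bigcup_{q>2}\mathcal B_q$.*

**Proof.** *Statement (i).* By Theorem 3.1 and (1.3), $U+\kappa$ lies in the closure of $\mathcal C(\mathbb S^{d-1})$. Consider the continuous map that subtracts from a kernel the image under $\mathsf E$ of its diagonal. It fixes $\mathcal I(\mathbb S^{d-1})$ and, by (4.1), sends $\mathcal C(\mathbb S^{d-1})$ into $\mathcal B_q$.

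*Statement (ii).* The first assertion follows from
$$D_q(a,b)=(q-1)D_{q/(q-1)}(b^{q-1},a^{q-1}),\qquad a,b>0.$$
For $1<\beta<\gamma<2$, we have $z^{\gamma-2}=C\int_0^\infty(z+c)^{\beta-2}c^{\gamma-\beta-1}\,dc$ with $C>0$. Integrating twice in $z$ gives
$$D_\gamma(a,b)=C'\int_0^\infty D_\beta(a+c,b+c)\,c^{\gamma-\beta-1}\,dc,$$
with convergence in $C^\infty$ on compact subsets of $(0,\infty)^2$. Hence $\mathcal B_\gamma\subset\mathcal B_\beta$. Transposing proves the second assertion.

*Statement (iii).* Taking $r=\exp(g/q)$ and letting $q\to\infty$ shows that, for every smooth $g$,
$$\exp g(s)-\exp g(t)-\big(g(s)-g(t)\big)\exp g(t)\in\mathcal B_\infty.\tag{4.2}$$
Fix a smooth map $y:\mathbb S^{d-1}\to\mathbb R^d$. Let $\psi=\log\sum_i\exp a_i$, with finitely many affine functions $a_i$. Summing (4.2) over $g=(a_i-\psi)\circ y$ gives
$$\psi(y(s))-\psi(y(t))-\langle\nabla\psi(y(t)),y(s)-y(t)\rangle\in\mathcal B_\infty.\tag{4.3}$$

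Positive multiples of these $\psi$ approximate every finite convex function locally uniformly, and they form a translation-invariant class. Convolution with a compactly supported mollifier therefore preserves (4.3) for this class and improves the convergence to $C^\infty$. Letting the mollifier shrink proves (4.3) for every finite convex $\psi$ that is smooth near the range of $y$.

To obtain $S_K$, take $y=x_K$ and the signed distance $\psi(x)=\max_{\|t\|_2=1}(\langle t,x\rangle-h_K(t))$. To obtain its transpose, take $y=\mathrm{id}$ and $\psi=h_K$. $\square$

The next lemma makes the slack function polynomial. Its first step is the construction of Artin and Mazur [1]; see also [4, Chapter 8].

**Lemma 4.2.** *Let $K$ be a Nash ovaloid. There are a smooth algebraic set $Z\subset\mathbb S^{n-1}$, an open and closed subset $M\subset Z$, and a polynomial map $\phi$ taking $M$ diffeomorphically onto $\partial K$. If $K$ is one-sheeted, we can take $M=Z$.*

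*Identify $M$ with $\mathbb S^{d-1}$ through the outer normal. Then there are kernels $\Sigma\in\mathcal J(Z)$ whose restrictions to $M\times M$ equal $\mu(t)S_K(t,s)$, with $\mu$ arbitrarily close to $1$ in $C^\infty$.*

**Proof.** Let $\phi:\widetilde X\to X_{\mathbb C}$ be the normalization of the complex Zariski closure of $\partial K$. At each point, $\partial K$ determines a smooth, conjugation-invariant analytic branch of $X_{\mathbb C}$. Normalization separates branches and is an isomorphism on each smooth branch. So $\partial K$ lifts to a compact open subset $M$ of the set $V$ of nonsingular real points of $\widetilde X$.

We make $V$ a smooth algebraic set by adjoining the coordinate $1/g$, where $g$ is the sum of the squares of real equations for the singular locus. If $V\ne M$, then $V\setminus M$ has dimension $d-1$. Since $\phi$ is birational, $K$ is then not one-sheeted.

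Choose a regular value $R^2$ of $\|y\|_2^2$ on $V$ that exceeds its maximum on $M$. If $V=M$, use (F2) to write $R^2-\|y\|_2^2=\sum g_i^2$ on $V$, and adjoin the $g_i$ as coordinates. Otherwise, adjoin a coordinate $w$ with $w^2=R^2-\|y\|_2^2$, and lift $M$ to $w>0$. Rescaling gives $Z\subset\mathbb S^{n-1}$, with equations $F_l$.

Let $G$ be the matrix whose columns are the $\nabla\phi_i$ and the $\nabla F_l$. It has rank $n$ on $M$, so $\Delta:=\det(GG^\top)>0$ there. The polynomial matrix
$$\Pi:=\Delta I-G^\top\operatorname{adj}(GG^\top)G$$
satisfies $G\Pi=0$ identically, and acts as $\Delta I$ on $\ker G$.

Along $M$, there is a smooth section $(\nu^0,c^0)$ of $\ker G$ in which $\nu^0$ is the outer unit normal of $K$. Approximate $(\nu^0,c^0)/\Delta$ by a polynomial vector and apply $\Pi$. This gives a polynomial vector $(\nu,c)$ that is close to $(\nu^0,c^0)$ on $M$ and is annihilated by $G$ everywhere. In particular, $\nu=\mu\nu^0$ on $M$, with $\mu$ close to $1$. The polynomial
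$$\Sigma(t,s):=\sum_i\nu_i(t)\,\delta\phi_i+\sum_lc_l(t)\,\delta F_l$$
vanishes to second order on the diagonal of $\mathbb R^n$, and it has the required restriction. $\square$

An even denominator allows us to disregard $Z\setminus M$. Define $\mathcal C(Z,M)$ as $\mathcal C(Z)$ was defined, but require the $v_j$ to be positive only on $M$. Note that the denominator of $\bar q$ is $\min\{e,k\}$.

**Lemma 4.3.** *Suppose that $M=Z$ or that $\min\{e,k\}$ is even. If $\kappa\in\mathcal J(Z)$ and $\kappa|_{M\times M}\in\mathcal B_q(M)$, then $\kappa\in\overline{\mathcal C(Z,M)}$.*

**Proof.** By (3.2), the closure contains $\mathsf E(f^{e+k})-[f]$ for every smooth $f\ge0$. In view of (4.1), this settles the case $M=Z$. In the other case, it remains to show that $\mathcal D:=-\overline{\mathcal C(Z,M)}$ contains every element of $\overline{\mathcal J(Z)}$ that vanishes on $M\times M$.

By transposing, assume $e>k$, so that $k$ is even and $e$ is odd. Put $M':=Z\setminus M$. Let $u$ be smooth and supported on $M'$, and let $f\ge0$ be smooth and supported on $M$.

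**The block $M'\times M'$.** Since $e+k$ is odd, $\pm[u]=[\pm u]\in\mathcal D$. By Lemma 3.1, $\mathcal D$ contains all elements of $\overline{\mathcal J(Z)}$ supported on this block.

**The block $M'\times M$.** For every real $\omega$,
$$[f+\omega u]-\omega^{e+k}[u]=[f]+\omega^kf^e\otimes u^k+\omega^eu^e\otimes f^k\in\mathcal D.\tag{4.4}$$
Dividing by $|\omega|^e$ and letting $\omega\to\pm\infty$ gives $\pm u^e\otimes f^k\in\mathcal D$. These products span a dense subspace of $C^\infty(M'\times M)$.

**The block $M\times M'$.** We may now remove the last term of (4.4) and divide by $\omega^k$. Thus $a\otimes b\in\mathcal D$ for all positive smooth $a$ on $M$ and $b$ on $M'$. Also
$$-1_M\otimes1_{M'}=-1+[1_M]+[1_{M'}]+1_{M'}\otimes1_M\in\mathcal D.$$
On this block, $2a\otimes b=(\omega+a)\otimes(\omega+b)+(\omega-a)\otimes(\omega-b)-2\omega^2$. Taking $\omega$ large removes the sign conditions on $a$ and $b$. Density completes the proof. $\square$

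We can now prove the representation theorem.

**Theorem 4.1.** *Let $K\subset\mathbb R^d$ be a Nash ovaloid, and let $q\ne2$ be rational. Assume that $K$ is one-sheeted or that $\bar q$ has even denominator. Then $K$ is a $q$-shadow in each of the following cases.*

*(i) $\|h_K-1\|_{C^N(\mathbb S^{d-1})}<\eta$, where $N$ and $\eta>0$ depend only on $q$ and $d$.*

*(ii) $\bar q\ge q_0$, where $q_0$ depends only on $K$.*

**Proof.** We first show that, in both cases, $S_K$ is an interior point of $\mathcal B_q$ in $\mathcal I(\mathbb S^{d-1})$.

In case (i), this follows from Lemma 4.1(i), because $\|S_K-U/2\|_{C^N}\le C\|h_K-1\|_{C^{N+1}}$.

In case (ii), choose $\varepsilon>0$ so small that $h_K-2\varepsilon$ is the support function of a smooth, positively curved body $K_0$. Then $S_K=S_{K_0}+\varepsilon U$. Let $N,\eta$ be given by Lemma 4.1(i) for the exponent $3$. By Lemma 4.1(iii), there are $q_0\ge3$ and $\kappa\in\mathcal B_{q_0}$ with $\|S_{K_0}-\kappa\|_{C^N}<\varepsilon\eta$. Thus $S_K-\kappa$ is interior to $\mathcal B_3$. By Lemma 4.1(ii), $S_K$ is interior to $\mathcal B_q$ for every $q\ge q_0$. After increasing $q_0$, the same argument for the transpose covers $q/(q-1)\ge q_0$.

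Now take $Z,M,\Sigma$ from Lemma 4.2, with $\mu>0$ so close to $1$ that $\mu S_K$ is still interior. Write $U_Z$ for the squared distance on $Z$. For small $\tau>0$, the restriction of $\Sigma-\tau U_Z$ to $M\times M$ lies in $\mathcal B_q(M)$. By Lemma 4.3, there is $\kappa_1\in\mathcal C(Z,M)$ for which the error $\Sigma-\tau U_Z-\kappa_1$ is as small as we wish in $C^\infty(Z\times Z)$.

This error belongs to $\mathcal J(Z)$, so Theorem 3.1 gives $\Sigma-\kappa_1\in\mathcal C(Z)$. Hence $\Sigma=c-\sum_j[v_j]$ exactly, with finitely many $v_j$ that are positive on $M$. Restricting to $M$ and putting $r_j=v_j^k$ gives (2.2), and Lemma 2.2 applies. $\square$

**Remark 4.1 (Comments on Theorem 4.1).** Every Nash ovaloid is a $q$-shadow for all large half-integers $q$. If $q$ has even numerator and (i) or (ii) holds, then Theorem 2.1(ii) shows that $K$ is a $q$-shadow if and only if it is one-sheeted. By Remark 2.1, the threshold $q_0$ cannot be independent of $K$.

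For problem (1.1), we obtain the following consequence.

**Corollary 4.1.** *For $1<q<\infty$, the following are equivalent.*

*(a) The exponent $q$ is rational.*

*(b) Every set $\mathrm{FEA}(A,b,\sigma,2)$ with $\sigma>0$ is a coordinate projection of a set $\mathrm{FEA}(A',b',\sigma',q)$.*

*(c) Every set $\mathrm{SOL}(A,b,\sigma,0,2)$ with $\sigma>0$ is a coordinate projection of a set $\mathrm{SOL}(A',b',\sigma',0,q)$.*

**Proof.** Let $q$ be rational. The Euclidean ball of radius $\sigma$ is a $q$-shadow, by Theorem 4.1(i) or trivially when $q=2$. Choose a bounded representation, and translate the auxiliary variables $z$ so that they are positive throughout it. Substituting $Ax-b$ for the point of the ball gives (b). Since $\|z\|_0$ is constant, it also gives (c).

Let $q$ be irrational, and take $A=I_2$, $b=(2,2)^\top$ and $\sigma=1$. The feasible set and the set of sparsest solutions are then the same disc. A set $\mathrm{SOL}(A',b',\sigma',0,q)$ is a finite union of feasible sets, one for each optimal support. Thus either (b) or (c) would give a planar $q$-shadow with a circular arc in its boundary, contrary to Theorem 2.1(i). $\square$

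By (b), for rational $q$ and any $p$, an $L_p$-$L_2$ problem is exactly an $L_p$-$L_q$ problem with additional unpenalized variables. We end the section with an example that separates the cases of Theorem 4.1.

**Example 4.1.** For small $\varepsilon>0$, let $K_\varepsilon$ and $K'_\varepsilon$ be the bodies enclosed by the ovals of
$$x_1^2+x_2^2+\varepsilon x_1^{100}=1\qquad\text{and}\qquad x_1^2+x_2^2-\varepsilon x_1^3=1.$$
Both tend smoothly to the disc as $\varepsilon\to0$.

The first curve has no other real points. Hence, for each rational $q\ne2$, the body $K_\varepsilon$ is a $q$-shadow once $\varepsilon$ is small.

The second curve is irreducible and has an unbounded branch near $x_1\ge1/\varepsilon$. Hence $K'_\varepsilon$ is not a $q$-shadow for any even integer $q$, however small $\varepsilon$ is. It is nevertheless a $5/2$-shadow for small $\varepsilon$.

## 5. Concluding remarks

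In this paper, we studied the convex bodies described by one $L_q$ constraint with auxiliary variables. Irrational exponents give no semialgebraic body, and even numerators detect real sheets of the algebraic boundary that lie far from the body; see Theorem 2.1. Large rational exponents give every one-sheeted Nash ovaloid, and large exponents with even denominator give every Nash ovaloid; see Theorem 4.1.

Three matters are not settled here. When the numerator and denominator of $\bar q$ are both odd, we do not determine which ovaloids with further sheets are $q$-shadows. The proof gives no explicit bound on $q_0$ or on the size of $A$. Finally, the sections we construct are not central, so our positive results do not decide when Euclidean space is a quotient of a linear subspace of $\ell_q^m$.

## Appendix A. Proof of Lemma 3.1

The polynomial $[v]-\mathsf E(v^{e+k})$ vanishes to second order on the diagonal, so $[v]\in\mathcal J(Z)$.

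Conversely, let $\mathcal L$ be the span of the $[v]$. It is an algebra, because $[v][w]=[vw]$. It contains $\mathsf Ef$, because $(e+k)\mathsf Ef$ is the coefficient of $\varepsilon$ in $[1+\varepsilon f]$. With $\alpha:=k/(e+k)\ne1/2$, we have
$$\mathsf E(f^2)-(\mathsf Ef)^2=\alpha(1-\alpha)(\delta f)^2,$$
$$\mathsf E(f^3)-3\,\mathsf E(f^2)\,\mathsf Ef+2(\mathsf Ef)^3=\alpha(1-\alpha)(2\alpha-1)(\delta f)^3.$$
By polarization and multiplication, $\mathcal L$ contains every product of at least two differences $\delta f_i$. Since $f(t)=\mathsf Ef+\alpha\,\delta f$ and $g(s)=\mathsf Eg-(1-\alpha)\,\delta g$, it contains every kernel $f(t)g(s)(t_i-s_i)(t_j-s_j)$. Thus $\mathcal L=\mathcal J(Z)$. $\square$

## Appendix B. Proof of Lemma 3.2

Assume $e>k$. The choice $P=1+z+\dots+z^\ell$ gives a positive product.

For a negative product, put $h:=\lceil j/\ell\rceil\le k$. Then $j>h^2$. This is clear for $h=1$, and for $h\ge2$ it follows from $j>(h-1)\ell\ge2h(h-1)$. Consequently $\ell':=\lceil j/(h+1)\rceil\le\ell$ satisfies $h\ell'<j\le(h+1)\ell'$.

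For $\xi\ge0$, let
$$Q_\xi:=(z+\dots+z^{\ell'})+\xi(z+\dots+z^\ell),$$
and let $A_i(\xi)$ be the coefficient of $z^j$ in $Q_\xi^i$. Then $A_i=0$ for $i<h$, $A_h(0)=0$, $A_h(\xi)>0$ for $\xi>0$, and $A_{h+1}(0)>0$.

Choose $\theta>0$ with $\theta(k-h)<h+1<\theta(e-h)$. Set $\tau:=\theta A_h(\xi)/A_{h+1}(\xi)$ and $P:=1-\tau Q_\xi$. As $\xi\downarrow0$, the coefficient of $z^j$ in $P^a$, for $a\in\{e,k\}$, is
$$\sum_i\binom ai(-\tau)^iA_i(\xi)=(-\tau)^h\binom ahA_h(\xi)\Big(1-\theta\,\frac{a-h}{h+1}+o(1)\Big).$$
For small $\xi>0$, the two coefficients have opposite signs. $\square$

## References

[1] M. Artin and B. Mazur. On periodic points. *Ann. of Math.* 81 (1965), 82–99.

[2] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971), 252–268.

[3] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization.* SIAM, 2001.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

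[5] F. Delbaen, H. Jarchow and A. Pełczyński. Subspaces of $L_p$ isometric to subspaces of $\ell_p$. *Positivity* 2 (1998), 339–367.

[6] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38 (2013), 248–264.

[7] J. W. Helton and J. Nie. Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. *SIAM J. Optim.* 20 (2009), 759–791.

[8] Z. Kabluchko and M. Sonnleitner. Strange shadows of $\ell_p$-balls. arXiv:2412.17475.

[9] Yu. I. Lyubich and L. N. Vaserstein. Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs. *Geom. Dedicata* 47 (1993), 327–362.

[10] B. Malgrange. *Ideals of Differentiable Functions.* Oxford University Press, 1966.

[11] C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.

[12] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.* 289 (1991), 203–206.

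[13] L. Yang, X. Chen and S. Xiang. Sparse solutions of a class of constrained optimization problems. arXiv:1907.00880.

[14] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43 (1991), 441–466.
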